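# SplitOPD: Near-Optimal Teacher Query Complexity for Realizable Flow Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a large flow policy requires many evaluations of the teacher. FastOPD lowers this cost by querying the teacher at one student-generated state per trajectory, which raises the question of how many queries distillation needs. We answer it, up to logarithmic factors, in the realizable setting: actions are bounded, the student class $\mathcal F$ is finite, and the teacher matches the exact flow of some member of $\mathcal F$ to a sufficiently small inverse-polynomial $L^2$ error. Our procedure, *SplitOPD*, reaches total variation error $\varepsilon$ at a fixed Gaussian resolution with $\widetilde O(\sqrt D\log|\mathcal F|/\varepsilon)$ single-state queries. Here $D$ is the metric entropy of the action supports, which is at most $\log k$ for $k$ atoms and $\widetilde O(d)$ in dimension $d$. In the worst case, every learner needs $\widetilde\Omega(\sqrt d\log|\mathcal F|/\varepsilon)$ queries. Selecting the queried states is necessary for this rate: learners that query unfiltered on-policy states at preselected times need $\widetilde\Omega(d^{2/3}\log|\mathcal F|/\varepsilon)$ queries in the worst case. All bounds count teacher queries and place no limit on other computation.

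## 1 Introduction

On-policy distillation (OPD) trains a compact flow policy by comparing its velocity with that of a large teacher at states the student produces. DiffusionOPD (Li et al., 2026a) makes this comparison at every denoising step. FastOPD (Oh et al., 2026) makes it once, at a random time, and relies on self-consistency to carry the information to other times. It reports similar success rates for a fraction of the training cost.

The accompanying theory bounds sampling error by a population loss, so it does not count teacher evaluations. Two questions remain open. How many queries are needed to learn the teacher's action distribution? Is a random on-policy state the right place to spend one?

We study both questions for a finite class $\mathcal F$ of bounded policies, one of which matches the teacher to inverse-polynomial accuracy. We introduce **SplitOPD**, which draws noised actions from the surviving students and queries the teacher only where those students disagree. It uses $\widetilde O(\sqrt D\log|\mathcal F|/\varepsilon)$ queries (Theorem 1). It never integrates the teacher's flow, and it assumes no Lipschitz or density-ratio condition. For policies with few modes, each bit of the student thus costs $\widetilde O(1/\varepsilon)$ queries.

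The proof rests on a local-to-global property of exact flows. Suppose that at nearly every noised state, all but a fraction $\rho$ of a committee agree on the velocity. Then the members' action distributions are within $\widetilde O(\rho\sqrt D)$ of each other on average, even though the dissenting members may change from state to state.

We complement this with two lower bounds. The rate $\sqrt d\log|\mathcal F|/\varepsilon$ cannot be improved in the worst case, beyond logarithms (Theorem 2). Unfiltered on-policy supervision cannot attain it, whether dense or single-state: the dependence on dimension is then at least $d^{2/3}$ (Theorem 3). To our knowledge, these are the first matching bounds on the teacher queries needed for flow distillation.

## 2 Background

**Flow-based Policies.** A policy $\nu$ assigns to each context $c$ a distribution $\nu_c$ on the ball of radius $R\ge1$ in $\mathbb R^d$. Flow matching uses $x_t=(1-t)x_0+tx_1$, with $x_0\sim\nu_c$ and $x_1\sim\mathcal N(0,I)$. We work with
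$$s=(1-t)/t,\qquad z=x_t/t=sx_0+x_1 .$$
Let $p_s^\nu(z\mid c)$ be the density of $z$, and let $m_s^\nu(z\mid c)=\mathbb E[x_0\mid z,c]$. The exact velocity is $(x_t-m^\nu_s)/t$, so querying the velocity is equivalent to querying the denoiser $m$. We call $(c,s,z)$ a *state*.

Policies are compared at a Gaussian resolution. Rescaling actions only reparametrizes $s$, so we take this resolution as the unit and set
$$\operatorname{dist}(\nu,\nu')=\mathbb E_{c\sim\mathcal D}\operatorname{TV}\big(p_1^\nu(\cdot\mid c),\,p_1^{\nu'}(\cdot\mid c)\big).$$
Note that $p_1^\nu(\cdot\mid c)=\nu_c*\mathcal N(0,I)$.

**Distillation with Teacher Queries.** The learner knows the context distribution $\mathcal D$ and a finite class $\mathcal F$ with $|\mathcal F|\ge2$. For example, $\mathcal F$ may consist of the output laws of a one-step network with finite-precision weights. The learner has no samples of the teacher's actions. A query returns the teacher's denoiser $\hat m_s(z\mid c)$ at one state.

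The teacher is *$\delta$-accurate* for $\nu^\star\in\mathcal F$ if
$$\mathbb E_{c\sim\mathcal D,\ z\sim p_s^{\nu^\star}}\,|\hat m_s-m_s^{\nu^\star}|^2\le\delta^2\qquad\text{for all }s\in[0,1].$$
It is *uniformly $\delta$-accurate* if $|\hat m-m^{\nu^\star}|\le\delta$ at every state with $s\ge0$.

The class has *entropy $D$* if the support of each $\nu_c$ can be covered by $e^D$ balls of radius $d^{-1/2}$. The cover may depend on $\nu$ and $c$. One can always take $D=d\log(3R\sqrt d)$. One can take $D=\log k$ when each smoothed policy is a mixture of $k$ unit Gaussians.

**Guarantees for Flow Maps.** Boffi et al. (2025), Li et al. (2026b) and Oh et al. (2026) bound the error of a flow map by its training loss, under Lipschitz and, in some cases, coverage assumptions. These bounds do not address the number of teacher queries.

**Query Complexity of Sampling.** Chen et al. (2026) sample with a number of score queries nearly linear in the intrinsic dimension. Xun and Price (2026) prove that one sample can require $\widetilde\Omega(\sqrt d)$ queries. This has since been matched for sufficiently accurate scores (arXiv:2612.27482; see also arXiv:2612.31494).

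Sampling the teacher and then selecting a hypothesis (Devroye and Lugosi, 2001) therefore costs $\widetilde O(\sqrt d\log|\mathcal F|/\varepsilon^2)$ queries. Theorem 1 saves a factor $1/\varepsilon$ and replaces $d$ by $D$. Our proof does not use these samplers, although running one on committee votes might give another route to the case $D\approx d$.

## 3 SplitOPD: Distillation at Disagreement States

**Overview.** SplitOPD follows query by committee (Seung et al., 1992) and measures progress by the pair-splitting argument of Dasgupta (2005). The main work is to prove that informative states exist. For $\varepsilon\in(0,1)$, set
$$P=\max\{P_0,\,dR/\varepsilon\},\qquad \eta=P^{-A},\qquad \rho=\frac{\kappa\,\varepsilon}{\sqrt{D+\log P}\,\log P},$$
where $A,P_0$ are large absolute constants and $\kappa$ is a small one.

A *committee* is a probability vector $w$ on $\mathcal F$. Its on-policy density is $q_s=\sum_\nu w_\nu p_s^\nu$. An answer $y\in\mathbb R^d$ *refutes* $\nu$ at a state if
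$$p_s^\nu(z\mid c)\ge\eta\,q_s(z\mid c)\qquad\text{and}\qquad|y-m_s^\nu(z\mid c)|>\eta .$$
The first condition protects $\nu^\star$ at states where the teacher need not be accurate. A state is *splitting* if every possible answer refutes policies of total weight at least $\rho$. We examine what happens when such states are rare:

> **(H)** For every $s\in[0,1]$, a state with $c\sim\mathcal D$ and $z\sim q_s(\cdot\mid c)$ is splitting with probability less than $\eta$.

**From Velocities to Densities.** Let $M_s=\max\{y:\ w(p_s^\nu\ge y)\ge3/4\}$ be the pointwise lower quartile of the committee's densities. Put $\zeta=\eta^{1/7}$. A state is a *consensus state* if some set of policies of weight at least $1-\varepsilon/100$ has densities within a factor $e^\zeta$ of one another there.

**Proposition 1.** *Let $\mathcal F$ have entropy $D$ and assume (H). For every $u\in(0,1]$,*
$$\mathbb E_c\int M_u(z\mid c)\,\mathbf 1\{(c,u,z)\text{ is not a consensus state}\}\,dz\le\eta^{1/3}.$$

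Along a path from noise to an action, the log-densities are essentially semiconvex, with slopes of order $D$. Such a function is nearly affine on each of $\widetilde O(\sqrt D)$ intervals, as in the cooling schedules of Štefankovič et al. (2009). On each interval, analyticity prevents a policy from leaving the consensus without disagreeing at a constant fraction of the points. Each interval therefore removes only $O(\rho)$ of the weight.

**Conservation of the Consensus.** Proposition 1 would say little if $M_1$ had small mass, as happens when each policy moves to its own modes. We rule this out by showing that the quartile nearly conserves mass. The argument is in the spirit of majority self-correction (Blum et al., 1993).

**Proposition 2.** *Let $\mathcal F$ have entropy $D$ and assume (H). Then independent $\nu,\nu'\sim w$ satisfy $\mathbb E\operatorname{dist}(\nu,\nu')<\varepsilon/4$.*

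A committee whose members are far apart thus always has splitting states, which Algorithm 1 exploits.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal F$ be a finite class of radius $R$ and entropy $D$, and let $\beta\in(0,1)$. Suppose that the teacher is $\delta$-accurate for some $\nu^\star\in\mathcal F$, with $\delta^2\le\beta P^{-C}/\log|\mathcal F|$. Then Algorithm 1 makes at most*
$$C\,\sqrt{D+\log P}\;\log P\cdot\frac{\log|\mathcal F|}{\varepsilon}$$
*queries. With probability at least $1-\beta$, it returns $\hat\nu\in\mathcal F$ with $\operatorname{dist}(\hat\nu,\nu^\star)\le\varepsilon$.*

**Algorithm 1: SplitOPD**

1. Set $V=\mathcal F$. Join two policies by an edge if their distance exceeds $\varepsilon$.
2. While $V$ contains an edge:
   - Let $w$ be proportional to the degrees within $V$.
   - Choose $s\in[0,1]$ at which splitting states have probability at least $\eta$.
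   - Draw $c\sim\mathcal D$, $\nu\sim w$, $x_0\sim\nu_c$ and $x_1\sim\mathcal N(0,I)$ until $(c,s,sx_0+x_1)$ is splitting.
   - Query the teacher once at this state, and delete from $V$ the policies its answer refutes.
3. Return any member of $V$, or an arbitrary policy if $V$ is empty.

The guarantee transfers to closed-loop control. Suppose that $\mathcal D$ is the average law of the contexts met by the smoothed policy $\nu^\star$ during $H$ decisions. Coupling the two smoothed policies until they first differ shows that their success probabilities are within $H\varepsilon$.

## 4 Lower Bounds

Both lower bounds use actions in $[-1,1]^d$ with at most $2^d$ atoms per context, so $R=\sqrt d$ and $D=d\log2$. A learner *succeeds* if, for every $\nu^\star\in\mathcal F$ and every admissible teacher, it returns a policy within $\varepsilon$ of $\nu^\star$ with probability at least $2/3$. The output need not lie in $\mathcal F$.

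### 4.1 Arbitrary Queries

**Theorem 2.** *Fix $a\ge1$. For all sufficiently large $d$, all $\varepsilon\le1/100$ and all integers $k\ge1$, there are $\mathcal D$ and $\mathcal F$ with $\log|\mathcal F|\le k\log(d^4/\varepsilon)$ such that every learner that succeeds for uniformly $d^{-a}$-accurate teachers needs*
$$\Omega_a\!\left(\frac{k\sqrt d}{\varepsilon\sqrt{\log d}}\right)$$
*queries.*

When $k$ and $1/\varepsilon$ are polynomial in $d$ and $a$ is large enough, these instances satisfy the assumptions of Theorem 1. The worst-case query complexity is then $\widetilde\Theta(\sqrt d\log|\mathcal F|/\varepsilon)$.

The construction starts from the idea of Xun and Price (2026) that a random code is visible only in a narrow range of noise levels. We compress their ensemble to polynomially many codes, make the oracle uniformly accurate, and show that the costs add across contexts.

### 4.2 Unfiltered On-Policy Queries

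An *unfiltered* learner works in rounds. Using the earlier rounds, it picks $\nu\in\mathcal F$ and a finite list of times. It then receives a fresh $c\sim\mathcal D$ and, for each listed time $s$, a state with law $p_s^\nu(\cdot\mid c)$. These states may be coupled in any way that does not involve the teacher. The learner queries all of them.

One time per round models the sampling rule of FastOPD, and a full grid models that of DiffusionOPD. In both cases we idealize the student's flow as exact.

**Theorem 3.** *Fix $a\ge1$. For all sufficiently large $d$, all $\varepsilon\le1/100$ and all integers $k\ge1$, there are $\mathcal D$ and $\mathcal F$ with $|\mathcal F|=2^k$ such that every unfiltered learner that succeeds for uniformly $d^{-a}$-accurate teachers needs*
$$\Omega_a\!\left(\frac{k\,d^{2/3}}{\varepsilon\log^{3/2}d}\right)$$
*queries.*

Hence no time distribution chosen before seeing the context attains the rate of Theorem 1.

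The proof combines code concatenation (Forney, 1966) with random labels, as in wiretap coding (Wyner, 1975). Each of $d^{1/3}$ blocks behaves almost like an erasure channel. The label is invisible until enough blocks are decoded, and it stops affecting the velocity once a few more are.

## 5 Conclusion

In the realizable, high-accuracy setting, single-state supervision attains the optimal worst-case teacher cost up to logarithmic factors when the state is selected by disagreement. Unfiltered on-policy states lose a polynomial factor in the dimension. SplitOPD enumerates the class and evaluates its densities, so it is not computationally efficient. We have not treated substantially misspecified classes, and we do not know whether $2/3$ is the exact exponent for unfiltered queries.

## References

- M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
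- N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825, 2025.
- F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
- S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- G. D. Forney. *Concatenated Codes*. MIT Press, 1966.
- Li et al. DiffusionOPD, 2026a. As described in Oh et al. (2026).
- Z. Li, C. Wan, B. Zhu. FlowMap-OPD: On-policy distillation for few-step flow-map generators. arXiv:2609.37851, 2026b.
- Y. Oh, J. Kim, et al. FastOPD: On-policy distillation for lightweight VLA deployment. arXiv:2610.02832, 2026.
- *Score Accuracy and the Query Complexity of Diffusion Sampling*. arXiv:2612.27482, 2026.
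- *Settling the query complexity of diffusion model sampling*. arXiv:2612.31494, 2026.
- H. S. Seung, M. Opper, H. Sompolinsky. Query by committee. *COLT*, 1992.
- D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *JACM*, 2009.
- S. Vessella. A continuous dependence result in the analytic continuation problem. *Forum Math.*, 1999.
- A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A: Proofs

### A.1 Preliminaries

Sections A.1–A.3 assume (H). We suppress the context, and all masses include an average over $c\sim\mathcal D$. Constants in $O(\cdot)$, including the exponent in $P^{O(1)}$, are absolute and independent of $A$. We choose $A$ large, and then $P_0$ large and $\kappa$ small in terms of $A$.

Put $\varepsilon_0=\varepsilon/100$ and $\bar D=D+A\log P$. We may assume $D\le d\log(3R\sqrt d)$. Then $\bar D\le P^{O(1)}$, $e^{-\bar D}\le\eta$ and $100\rho\le\varepsilon_0$.

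Let $\gamma$ be the standard Gaussian density. Differentiating $p_s^\nu(z)=\int\gamma(z-sx)\,\nu(dx)$ gives
$$\nabla\log p=sm-z,\qquad\nabla m=s\operatorname{Cov}(x_0\mid z),\qquad\partial_s\log p=m\cdot z-s|m|^2-\operatorname{tr}\nabla m.\tag{1}$$
For $s\le1$ we have $|m|\le R$, $\|\nabla m\|\le R^2$ and $\|\nabla^2m\|\le8R^3$.

**Lemma 1.** *One can designate some states as regular, and some policies as deviant at each regular state, so that:*

1. *For every $s\in[0,1]$, irregular states have $q_s$-mass $O(\eta)$.*
2. *At a regular state, the deviant policies have weight at most $100\rho$.*
3. *If $\nu,\nu'$ are not deviant at a regular state and $p^\nu,p^{\nu'}\ge2\eta q$ there, then*
$$|m^\nu-m^{\nu'}|+\|\nabla m^\nu-\nabla m^{\nu'}\|+\big|\nabla_{s,z}\log(p^\nu/p^{\nu'})\big|\le P^{O(1)}\eta^{1/2}.$$

*Proof.* Let $h=\eta^{1/2}$ and let $\xi$ be uniform on the unit sphere. Call a state regular if $|z|\le3P$ and $z+h\xi$ is splitting with probability at most $1/100$. For $|z|\le3P$, (1) gives $q_s(z+h\xi)\ge q_s(z)/2$. Part 1 follows from (H), Markov's inequality and the Gaussian tail.

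At each non-splitting state, fix an answer that refutes weight less than $\rho$. Call $\nu$ deviant if, with probability greater than $1/100$, the point $z+h\xi$ is non-splitting and its fixed answer refutes $\nu$. Markov's inequality gives part 2.

In part 3, both densities are at least $\eta q$ at every $z+h\xi$, since $\log(p^\nu/q)$ is $2R$-Lipschitz. So $\Delta=m^\nu-m^{\nu'}$ satisfies $|\Delta(z\pm h\xi)|\le2\eta$, for both signs, with probability at least $0.94$. For such $\xi$, Taylor's formula bounds $|\Delta(z)|$ and $|\nabla\Delta(z)\xi|$ by $O(R^3h)$.

By the Paley–Zygmund inequality, $|\nabla\Delta(z)\xi|\ge\|\nabla\Delta(z)\|/(2\sqrt d)$ with probability at least $3/16$. Some $\xi$ has both properties. This bounds the first two terms, and (1) bounds the third. ∎

We also need a classical propagation of smallness estimate (cf. Vessella, 1999).

**Lemma 2.** *Let $F$ be analytic with $|F|\le1$ on the closed unit disc. If $|F|\le\omega$ on a subset of $[0,1/8]$ of measure at least $1/16$, then $|F|=O(\omega^{1/3})$ on $[0,1/8]$.*

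*Proof.* Choose $n+1$ points of the subset with gaps at least $1/(32n)$, and interpolate $F$ there. On $[0,1/8]$, the absolute values of the Lagrange basis polynomials sum to at most $(4n)^n2^n/n!\le(8e)^n$. Hermite's contour formula bounds the remainder by $7^{-n}$. Thus $|F|\le(8e)^n\omega+7^{-n}$. For $\omega<1$, take $n=\lceil\log(1/\omega)/\log(56e)\rceil$. ∎

### A.2 Proof of Proposition 1

**Step 1: A measure on paths.** Let $N_s=\min\{y:\ w(p_s^\nu\le y)\ge1/2\}$ be the median density. For $s\le u$, let $\mathsf K$ be the kernel $z\mapsto(s/u)z+\sqrt{1-s^2/u^2}\,G'$, with $G'$ standard Gaussian. It maps $p_u^\nu$ to $p_s^\nu$.

Every set $U$ of weight at least $1/2$ satisfies $M_u\le4\sum_{\nu\in U}w_\nu p_u^\nu$ everywhere. Apply $\mathsf K$, and at each point choose $U=\{\nu:p_s^\nu\le N_s\}$. This gives
$$M_u\mathsf K\le4N_s.\tag{2}$$

Draw $c\sim\mathcal D$, $\nu_0\sim w$, $X\sim\nu_0$ and independent standard Gaussians $G,G'$. Set $z_*=uX+G$ and
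$$s(\varphi)=u\sin\varphi,\qquad z(\varphi)=z_*\sin\varphi+G'\cos\varphi,\qquad0\le\varphi\le\pi.$$
Then $z(\varphi)\sim q_{s(\varphi)}$. Let $\Pi$ be this law multiplied by the factor
$$\big(M_u/p_u^{\nu_0}\big)(z_*)\;\mathbf 1\{p_u^{\nu_0}(z_*)\ge M_u(z_*)\}\le1.$$
Under $\Pi$, the endpoint $z_*$ has density at least $\frac34M_u$. By (2), the pair $(\nu_0,z(\varphi))$ has density at most $4w_{\nu_0}N_{s(\varphi)}$.

Call a path *good* if the following hold.

- **(a)** $|G|,|G'|\le3\sqrt{d\bar D}$, and $\nu_0(B(X,2/\sqrt d))\ge e^{-2\bar D}$.
- **(b)** Policies of weight at least $1-\varepsilon_0/2$ are *tame*, meaning that every $x$ in their support satisfies $|G\cdot(x-X)|,\,|G'\cdot(x-X)|\le5\sqrt{\bar D}\,(|x-X|+1)$.
- **(c)** $N\ge\eta^{1/2}\max\{q,p^{\nu_0}\}$ along the whole path.
- **(d)** The set of $\varphi$ at which the state is irregular has measure at most $\eta^{1/2}$.

The remaining paths have $\Pi$-mass at most $P^{O(1)}\eta^{1/2}$, as we now check.

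Condition (a) fails with probability $O(e^{-\bar D})$, by Gaussian concentration and the covering assumption.

For (b), fix a policy with cover centers $x_i$. Except with probability $4e^{D-2\bar D}$, both $|G\cdot(x_i-X)|$ and $|G'\cdot(x_i-X)|$ are at most $2\sqrt{\bar D}|x_i-X|$ for all $i$. Together with (a), this implies tameness. Now apply Markov's inequality to the weight of the exceptions.

For (c), the density bound shows that at a fixed $\varphi$, the event $N<e\eta^{1/2}\max\{q,p^{\nu_0}\}$ has $\Pi$-mass at most $8e\eta^{1/2}$. Under (a), all log-densities are $P^{O(1)}$-Lipschitz in $\varphi$, so a union bound over $P^{O(1)}$ grid points suffices.

Condition (d) follows from Lemma 1 and Markov's inequality.

It therefore suffices to prove that **on every good path, $(c,u,z_*)$ is a consensus state.** Fix a good path.

**Step 2: Semiconvexity.** Define
$$Z_\nu(\varphi)=\frac{p_{s(\varphi)}^\nu(z(\varphi))}{\gamma(z(\varphi)-s(\varphi)X)}=\int e^{f_x(\varphi)}\,\nu(dx),\qquad\Psi_\nu=\log Z_\nu,$$
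where, with $b=u(x-X)$,
$$f_x(\varphi)=\big(G\cdot b-\tfrac12|b|^2\big)\sin^2\varphi+(G'\cdot b)\sin\varphi\cos\varphi.$$
Differences of the $\Psi_\nu$ are log-density ratios, and $\Psi_\nu(0)=0$. Condition (a) gives $Z_{\nu_0}\ge e^{-3\bar D}$. By (c), the median of the $Z_\nu$ satisfies
$$Z_{\rm med}(\varphi)\ge e^{-4\bar D}\qquad\text{for all }\varphi.\tag{3}$$

Choose $\varphi_0=2^{-j}\pi/2\ge P^{-O(1)}$ so small that $|f_x(\varphi)|\le1/4$ for all $|x|\le R$ and all complex $|\varphi|\le16\varphi_0$. Divide $[\varphi_0,\pi/2]$ into $O(\log P)$ blocks $[\alpha,2\alpha]$. For each block we work on the window $[\alpha/2,3\alpha]$, where $\sin\varphi\ge\alpha/4$.

Call $x$ *near* if $\alpha|b|\le100\sqrt{\bar D}$ and $\alpha|G\cdot b|,\,\alpha|G'\cdot b|\le1000\bar D$. Set
$$\tilde Z_\nu=e^{-10\bar D}+\int_{\rm near}e^{f_x}\,\nu(dx),\qquad\tilde\Psi_\nu=\log\tilde Z_\nu,$$
and regard the constant as an extra atom with $f=0$.

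In the support of a tame policy, a point that is not near has $r=|b|\sin\varphi\ge25\sqrt{\bar D}$. Hence $f_x\le10\sqrt{\bar D}(r+1)-r^2/2\le-10\bar D$. For tame $\nu$, it follows that $Z_\nu\le\tilde Z_\nu\le Z_\nu+e^{-10\bar D}$, and that
$$|\Psi_\nu-\tilde\Psi_\nu|+|\Psi_\nu'-\tilde\Psi_\nu'|\le\eta\qquad\text{wherever }\tilde Z_\nu\ge e^{-5\bar D}.\tag{4}$$

Let $K=C_1\bar D/\alpha^2$ for a large absolute constant $C_1$. Near points satisfy $|f_x'|\le K\alpha$ on the window, and $|f_x''|\le K$ on the strip $|\operatorname{Im}\varphi|\le1$. The second derivative of $\tilde\Psi_\nu$ is an average of $f_x''$ plus a variance. So every $\nu$ satisfies
$$|\tilde\Psi_\nu'|\le K\alpha,\qquad\tilde\Psi_\nu''\ge-K.\tag{5}$$

**Step 3: Test intervals.** Let $g(\varphi)=\min\{y:\ w(\tilde\Psi_\nu'(\varphi)\le y)\ge3/4\}$. This value lies between the smallest and largest slopes of any set of policies of weight at least $3/4$.

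By (5), the function $\hat g(\varphi)=g(\varphi)+2K\varphi$ is continuous and increases at rate at least $K$. Its total increase on the window is at most $7K\alpha$. For $\varphi\in[\alpha,2\alpha]$, define $\ell=\ell(\varphi)$ by
$$\ell\,\big(\hat g(\varphi+\ell)-\hat g(\varphi-\ell)\big)=1.$$
Then $1/(7K\alpha)\le\ell\le(2K)^{-1/2}\le\alpha/2$, and $g$ varies by $O(1/\ell)$ on $[\varphi-\ell,\varphi+\ell]$.

Let $\kappa_0\le1/32$ be an absolute constant fixed in Step 4. Define nodes by $\varphi_1=\alpha$ and $\varphi_{i+1}=\varphi_i+\kappa_0\ell_i$, where $\ell_i=\ell(\varphi_i)$, stopping on reaching $2\alpha$.

Nodes with $\ell_i\in[\lambda,2\lambda)$ are $\kappa_0\lambda$-separated, so there are $O(\alpha/\lambda)$ of them. Their intervals $[\varphi_i-\ell_i,\varphi_i+\ell_i]$ have bounded overlap, and $\hat g$ increases by at least $1/(2\lambda)$ on each. So their number is also $O(\lambda K\alpha)$. Summing the smaller bound over dyadic $\lambda$ gives $O(\alpha\sqrt K)=O(\sqrt{\bar D})$ nodes per block.

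The *test intervals* are $[0,\varphi_0]$ and all the intervals $[\varphi_i,\varphi_i+\ell_i]$. There are $O(\sqrt{\bar D}\log P)$ of them, each of length at least $P^{-O(1)}$.

Call a policy *steady* if it is tame and is deviant on at most a fraction $\kappa_0/6$ of every test interval. By Lemma 1 and Markov's inequality, each interval excludes weight $O(\rho)$. For small $\kappa$, the steady policies therefore have weight at least $1-\varepsilon_0$.

For two steady policies, call $\varphi$ *clean* if the state is regular and neither policy is deviant. By (d), all but a fraction $\kappa_0/2$ of each test interval is clean.

**Step 4: Propagation.** We prove from left to right that all steady $\nu,\nu'$ satisfy
$$|\Psi_\nu'-\Psi_{\nu'}'|\le\zeta/2\qquad\text{on }[0,\pi/2].\tag{6}$$
Integrating (6) then shows that $(c,u,z_*)$ is a consensus state.

On $|\varphi|\le16\varphi_0$ we have $|Z_\nu-1|\le0.3$ for every $\nu$. So $\Psi_\nu$ is analytic and bounded there, and $p^\nu\ge q/2$ on $[0,\varphi_0]$. Apply Lemma 1 at the clean points, and Lemma 2 to $\varphi_0(\Psi_\nu'-\Psi_{\nu'}')$ on the disc of radius $8\varphi_0$. This bounds the left side of (6) by $P^{O(1)}\eta^{1/6}\le\zeta/2$ on $[0,\varphi_0]$.

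Now assume (6) up to a node $\varphi_i$, and write $\ell=\ell_i$ and $J=[\varphi_i,\varphi_i+\ell]$. Up to $\varphi_i$, the steady values $\Psi_\nu$ agree within $\zeta$. By (3), estimate (4) applies to all of them. Their slopes $\tilde\Psi_\nu'$ are thus within $1$ of $g$ on $[\varphi_i-\ell,\varphi_i]$.

Fix a steady $\nu_1$ and let $T(\varphi)=\tilde\Psi_{\nu_1}(\varphi_i)+g(\varphi_i)(\varphi-\varphi_i)$. Every steady $\nu$ has $\tilde\Psi_\nu=T+O(1)$ on $[\varphi_i-\ell,\varphi_i]$. By (5) and $K\ell^2\le1$, it also has $\tilde\Psi_\nu\ge T-O(1)$ on $J$.

*Steady densities stay large on $J$.* The steady policies with $\tilde\Psi_\nu'(\varphi_i+\ell)\le g(\varphi_i+\ell)$ have weight at least $1/2$. By (5), their slopes on $J$ are at most $g(\varphi_i)+O(1/\ell)$. Hence $Z_{\rm med}=O(e^T)$ on $J$, and so $Z_{\rm med}=O(\tilde Z_\nu)$ for every steady $\nu$. By (3), estimate (4) holds on $J$. By (c), $p^\nu\ge2\eta q$ on $J$. Thus part 3 of Lemma 1 applies at all clean points of $J$.

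*Steady log-densities stay nearly affine.* At a regular point of $J$, the steady non-deviant policies have weight at least $3/4$. By Lemma 1, their slopes are then within $1$ of $g$. Each steady policy is non-deviant at some regular point in the right half of $J$. By (5), its slope on the left half is at most $g(\varphi_i)+O(1/\ell)$. Therefore
$$\tilde\Psi_\nu=T+O(1)\qquad\text{on }[\varphi_i-\ell/2,\ \varphi_i+\ell/2],\tag{7}$$
with a constant that does not depend on $\kappa_0$.

*Analytic continuation.* For steady $\nu$ and complex $|v|\le1$, write
$$H_\nu(v)=e^{-\ell g(\varphi_i)v}\,\frac{\tilde Z_\nu(\varphi_i+\ell v)}{\tilde Z_\nu(\varphi_i)}=\mathbb E\,e^{Yv+r(v)}.$$
The expectation is over the points of $\tilde Z_\nu$, weighted by $e^{f_x(\varphi_i)}$. The variable $Y=\ell(f_x'(\varphi_i)-g(\varphi_i))$ is real, and $|r(v)|\le K\ell^2\le1$.

Evaluating (7) at $v=\pm1/2$ gives $\mathbb Ee^{|Y|/2}=O(1)$. So $|H_\nu|=O(1)$ on $|v|\le1/2$. Since $H_\nu(0)=1$, we can fix $\kappa_0$ so that $|H_\nu-1|\le1/2$ on $|v|\le16\kappa_0$.

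Then $F=(\log H_\nu-\log H_{\nu'})'$ is analytic and $O(1)$ on $|v|\le8\kappa_0$. By Lemma 1 and (4), $|F|\le P^{O(1)}\eta^{1/2}$ at the clean points, which fill at least half of $[0,\kappa_0]$. Lemma 2 gives $|F|\le P^{O(1)}\eta^{1/6}$ on all of $[0,\kappa_0]$.

Dividing by $\ell\ge P^{-O(1)}$ and using (4) extends (6) to $\varphi_{i+1}$. The resulting bound does not depend on $i$, so the induction continues through all blocks. ∎

### A.3 Proof of Proposition 2

Put $\lambda=s^2$ and $y=sz$. Define
$$L_\nu(\lambda,y)=\int e^{y\cdot x-\lambda|x|^2/2}\,\nu(dx)=p_s^\nu(z)/\gamma(z),$$
and let $\hat M=M_s/\gamma$ be the lower quartile of these functions. The mass of $M_s$ is
$$\mu(\lambda)=\mathbb E_{y\sim\mathcal N(0,\lambda I)}\hat M(\lambda,y).$$
It is at most $4/3$, since $M_s\le\frac43q_s$. We show that $\mu(1)\ge1-\varepsilon_0$.

Let $\tau=1/\lceil P^{C_2}\rceil$, where $C_2$ is a large constant independent of $A$, and let $\xi\sim\mathcal N(0,I)$. For $\tau\le\lambda\le1-\tau$ and $|\xi|\le2P$, Taylor expansion gives
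$$r_\nu(\xi):=\frac{L_\nu(\lambda+\tau,\,y+\sqrt\tau\xi)}{L_\nu(\lambda,y)}=1+\sqrt\tau\,\xi\cdot m^\nu+\frac\tau2\big(\xi^\top S_\nu\xi-\operatorname{tr}S_\nu\big)+O\big(P^{O(1)}\tau^{3/2}\big),$$
where $S_\nu=m^\nu(m^\nu)^\top+\nabla m^\nu/s$. Also, $r_\nu\gamma$ is a mixture of unit Gaussians whose means have norm at most $1$. Hence $\mathbb E[r_\nu;\,|\xi|\le2P]\ge1-\eta$.

Consider a regular consensus state at which $M\ge\eta^{1/2}q$. By Lemma 1 and Proposition 1, the other states have $M_s$-mass $O(\eta^{1/3})$.

Let $U$ be the set of agreeing policies with the deviant ones removed. It has weight at least $3/4$, so it contains a policy of density at least $M$. Thus every $\nu\in U$ has $p^\nu\ge e^{-\zeta}M\ge2\eta q$. By Lemma 1 and $\tau/s\le1$, the ratios $r_\nu(\xi)$ for $\nu\in U$ agree within $P^{O(1)}(\eta^{1/2}+\tau^{3/2})$ when $|\xi|\le2P$. Since $U$ has weight at least $3/4$,
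$$\hat M(\lambda+\tau,\,y+\sqrt\tau\xi)\ge e^{-\zeta}\hat M(\lambda,y)\min_{\nu\in U}r_\nu(\xi).$$
Averaging over $\xi$ and $y$ yields
$$\mu(\lambda+\tau)\ge\mu(\lambda)-P^{O(1)}\big(\tau^{3/2}+\zeta\big).$$

For the first step, every $L_\nu(\tau,\sqrt\tau\xi)$ is at least $1-P^{O(1)}\sqrt\tau$ when $|\xi|\le2P$. Summing over the $1/\tau$ steps gives
$$\mu(1)\ge1-P^{O(1)}\big(\sqrt\tau+\zeta/\tau\big)\ge1-\varepsilon_0,$$
on choosing first $C_2$ and then $A$ large.

At a consensus state with $s=1$, independent $\nu,\nu'\sim w$ both have density at least $e^{-\zeta}M_1$ with probability at least $1-2\varepsilon_0$. Therefore
$$1-\mathbb E\operatorname{dist}(\nu,\nu')=\mathbb E\int\min\{p_1^\nu,p_1^{\nu'}\}\ge(1-2\varepsilon_0)\,e^{-\zeta}\,(1-\varepsilon_0-\eta^{1/3})\ge1-4\varepsilon_0.$$
Since $4\varepsilon_0<\varepsilon/4$, the proposition follows. ∎

### A.4 Proof of Theorem 1

A ball of radius $\varepsilon/2$ contains no edge, so its degree weight is at most $1/2$. The committee of Algorithm 1 therefore has $\mathbb E\operatorname{dist}(\nu,\nu')\ge\varepsilon/4$. By Proposition 2, (H) fails, and the required time $s$ exists.

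Each answer refutes weight at least $\rho$, and so deletes at least a fraction $\rho$ of the remaining edges. The algorithm stops after at most $1+2\rho^{-1}\log|\mathcal F|$ queries.

Given the past, the queried state has density at most $q_s/\eta$. Wherever $\nu^\star$ can be refuted, this is at most $p_s^{\nu^\star}/\eta^2$. By Markov's inequality, one round refutes $\nu^\star$ with probability at most $\delta^2/\eta^4$. For large $C$, the total over all rounds is at most $\beta$. If $\nu^\star$ survives, then every survivor is within $\varepsilon$ of it, because no edge remains. ∎

### A.5 Random Codes

For $\theta\in(-1,1)^n$, let $\mathbb P_\theta$ be the product measure on $\{\pm1\}^n$ with mean $\theta$. Its density with respect to the uniform measure is $e^\iota$, where $\iota(x)=\sum_j\log(1+\theta_jx_j)$. Put
$$\mathcal K(\theta)=\mathbb E_\theta\,\iota,\qquad\mathcal V(\theta)=\sum_j\theta_j^2\sqrt{1-\theta_j^2},\qquad e_W=\mathbb P_\theta\big(|\iota-\mathcal K|>W\big).$$

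**Lemma 3.** *Let $W\ge1$.*

1. *$e_W\le2\exp\big(-\Omega(\min\{W^2/\mathcal V,\,W\})\big)$.*
2. *Let $x_1\sim\mathbb P_\theta$, let $x_2,\dots,x_L$ be independent and uniform, and put $\pi_*=e^{\iota(x_1)}/\sum_ie^{\iota(x_i)}$. If $\log L\le\mathcal K-2W$, then $\mathbb E(1-\pi_*)\le e_W+e^{-W}$. If $\log L\ge\mathcal K+2W$, then $\mathbb E\pi_*=O(e_W+e^{-W})$.*
3. *Let $x,x'\in\{\pm1\}^n$ be independent, with at least one uniform, and let $z=x+G$ for an independent standard Gaussian $G$. Then $\Pr(x\cdot z<0.9n)\le e^{-n/200}$ and $\Pr(x'\cdot z\ge0.9n)\le e^{-n/5}$.*

*Proof.* For part 1, it suffices to bound the centered log-moment generating function of the $j$-th summand by $O\big(\lambda^2\theta_j^2\sqrt{1-\theta_j^2}\big)$ for $|\lambda|\le1/4$. If $|\theta_j|\le1/2$, this is Hoeffding's lemma.

Otherwise the summand is a constant minus $h\chi$. Here $\chi$ is Bernoulli with mean $p=(1-|\theta_j|)/2$, and $h=\log((1-p)/p)$. The function is then at most $p(e^{-\lambda h}-1+\lambda h)\le\lambda^2h^2p^{3/4}=O(\lambda^2\sqrt p)$.

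For the first case of part 2, the terms with $i\ge2$ have total mean less than $L$, while $e^{\iota(x_1)}\ge e^{\mathcal K-W}$ except with probability $e_W$.

For the second case, assume $e_W\le1/2$ and keep only the terms with $i\ge2$ and $\iota\le\mathcal K+W$. Their sum has mean at least $(L-1)/2$ and variance at most $Le^{\mathcal K+W}$. It therefore exceeds $(L-1)/4$ except with probability $O(e^{-W})$. Also, $e^{\iota(x_1)}\le Le^{-W}$ except with probability $e_W$.

Part 3 holds because $x\cdot z\sim\mathcal N(n,n)$, while $x'\cdot z$ is centered and sub-Gaussian with variance proxy $2n$. ∎

In the next two proofs, $\delta=d^{-a}$ and constants may depend on $a$.

### A.6 Proof of Theorem 2

**One code.** Let $\nu^0$ be uniform on $\{\pm1\}^d$. Its denoiser at $(s,z)$ is $\theta=\tanh(sz)$, taken coordinatewise. For a code $x_1,\dots,x_L$, let $\nu$ be the equal mixture of $\nu^0$ and the uniform law on the code. Bayes' formula gives
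$$|m^\nu-\theta|\le|H(\theta)|,\qquad H(\theta)=\frac1L\sum_ie^{\iota(x_i)}(x_i-\theta).$$
If $\log L\le d/10$, part 3 of Lemma 3 and a union bound give $\operatorname{TV}(p_1^\nu,p_1^{\nu^0})\ge0.45$.

Take independent uniform codewords, and let $W=C_a\sqrt{d\log d}$ with $C_a$ large. Fix $\theta$. The summands of $H$ have mean zero. Those with $|\iota-\mathcal K|>W$ contribute at most $2\sqrt d\,e_W$ in expected norm. For the remaining summands there are two cases.

- If $\log L\ge\mathcal K+2W$, their contribution has a mean of norm at most $2\sqrt d\,e_W$, and variance at most $4de^{-W}$.
- If $\log L\le\mathcal K-2W$, there are none, except with probability $Le^{W-\mathcal K}\le e^{-W}$.

In both cases, part 1 of Lemma 3 with $\mathcal V\le d$ gives $\Pr(|H(\theta)|>\delta/2)\le1/d$.

**A short list of codes.** Let $J=\lfloor d/(60W)\rfloor$. Choose $j$ uniformly in $\{1,\dots,J\}$ and put $L=\lceil e^{5jW}\rceil$. At most one $j$ has $|\log L-\mathcal K(\theta)|<2W$, so $\Pr(|H(\theta)|>\delta/2)\le2/J$.

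Draw $d^4$ such codes independently. By Hoeffding's inequality, the fraction with $|H(\theta)|>\delta/2$ exceeds $3/J$ with probability at most $e^{-2d^3}$. Every $H$ is $3^d$-Lipschitz in $\theta$, and a $4^{-d}$-net of $(-1,1)^d$ has $e^{O(d^2)}$ points. Hence there is a list of $d^4$ codes such that, for every $\theta$, at most a fraction $3/J$ of them have $|H(\theta)|>\delta$.

**The class.** Let $n=\lfloor1/(10\varepsilon)\rfloor\ge10$, and let $\mathcal D$ be uniform on $k$ groups of $n$ contexts. In each group, a secret selects one context and one code from the list. That context uses the corresponding mixture, and the others use $\nu^0$. These choices form $\mathcal F$.

The teacher answers $\theta$, except at a selected context with $|H(\theta)|>\delta$, where it answers exactly. Call such a query a *hit*. This teacher is uniformly $\delta$-accurate. Any fixed query to a group is a hit for at most a fraction $3/(nJ)$ of that group's secrets.

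**Adding the costs.** Draw the secrets uniformly and put $Q_0=nJ/30$. Suppose that the learner has a budget of $kQ_0/10$ queries.

Fix a group, the other secrets and the learner's randomness. Consider the reference run in which this group always answers $\theta$. With probability at least $0.9$, none of the first $\lfloor Q_0\rfloor$ reference queries to the group is a hit. On that event, the true run either makes more than $Q_0$ queries to the group or coincides with the reference run.

Secrets that select different contexts have summed total variation at least $0.9$ over the group. So the reference output has summed error below $0.45$ with probability at most $1/n$. Thus, with probability at least $0.8$, the group either receives more than $Q_0$ queries or has summed error at least $0.45$.

At most $k/10$ groups receive that many queries. The fraction of groups with error at least $0.45$ therefore has mean at least $0.7$, and it is at least $0.4$ with probability at least $1/2$. On this event, $\operatorname{dist}(\hat\nu,\nu^\star)\ge0.18/n>\varepsilon$. A successful learner thus needs more than $knJ/300$ queries. ∎

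### A.7 Proof of Theorem 3

**The construction.** Use $n=\lfloor d^{1/3}\rfloor$ blocks of $B=\lfloor d^{2/3}\rfloor$ coordinates, and set the unused coordinates to zero. A *design* consists of the following random choices.

- An integer $r$ uniform in $[B/20,B/10]$. For each block, an inner code of $2\lceil e^r\rceil$ independent uniform words in $\{\pm1\}^B$, with a uniformly random balanced assignment of keys $\pm1$ to the words.
- An independent integer $r'$ uniform in $[n/4,n/2]$. An outer code of $\lceil e^{r'}\rceil$ independent uniform words $y^i\in\{\pm1\}^n$, with independent uniform labels $\lambda_i=\pm1$.

Given the design, the law $\nu^0$ picks a uniform index $I$. In block $j$ it outputs a uniform inner word with key $y_j^I$. The laws $\nu^\pm$ do the same, but pick $I$ with probability proportional to $1\pm\lambda_I/2$. They are at most $3\nu^0$.

At $s=1$, part 3 of Lemma 3 recovers every inner word with probability $1-o(1)$. The keys then determine $I$ with probability $1-o(1)$. The label $\lambda_I$ is positive with probability $3/4+o(1)$ under $\nu^+$, and $1/4+o(1)$ under $\nu^-$. Averaging over designs,
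$$\mathbb E\operatorname{TV}(p_1^+,p_1^-)\ge0.45.\tag{8}$$

We claim that for **every** $s\ge0$, with a random design and $z\sim p_s^0$,
$$\Pr\Big(\max_\pm|m^\pm-m^0|>\delta\Big)=O\big(d^{-2/3}\log^{3/2}d\big).\tag{9}$$

**The outer code.** Let $\theta_j$ be the posterior mean of the key of block $j$, given only that block's inner code and observation. Condition on $r$, $r'$, the inner codes and $z$. Then $y^I\sim\mathbb P_\theta$, and the other outer words are independent and uniform. Put $W=C_a\log d$ with $C_a$ large, and define
$$\mathcal E=\{\mathcal V(\theta)\le W,\ \ |\mathcal K(\theta)-r'|\ge2W+1\}.$$

Let $\pi_i$ be the posterior probability of index $i$ under $\nu^0$, and let $m_i$ be the denoiser given $I=i$. Bayes' formula gives
$$|m^\pm-m^0|\le\Big|\sum_i\pi_i\lambda_i(m_i-m^0)\Big|,\qquad|m_i-m^0|\le2\sqrt d\,(1-\pi_i).$$
Under $\nu^0$, the labels are independent of all other quantities here. Averaging over them and applying Lemma 3,
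$$\mathbb E\Big[\max_\pm|m^\pm-m^0|^2;\,\mathcal E\Big]\le4d\,\mathbb E\big[\pi_I(1-\pi_I);\,\mathcal E\big]\le d\,e^{-\Omega(W)}\le\delta^2/d.$$
So (9) follows once we bound $\Pr(\mathcal E^c)$.

**The inner codes.** Given $r$, the blocks are independent and identically distributed. In one block, let $\varpi_i$ be the posterior weights of the inner words, and let $\varpi_*$ be the weight of the true word. Averaging over the balanced keys bounds the mean of $\theta_j^2$ by $\sum_i\varpi_i^2$, which is the posterior mean of $\varpi_*$. Also, $1-|\theta_j|\le2(1-\max_i\varpi_i)$.

Let $\mathcal I(s)$ be the mutual information between a uniform sign $x$ and $sx+\mathcal N(0,1)$, and put $W_B=\sqrt{BW}$. Given the block's observation $z_j$, the true word has law $\mathbb P_{\tanh(sz_j)}$, and the other words are independent and uniform. By Hoeffding's inequality, $\mathcal K(\tanh(sz_j))$ is within $W_B$ of $B\mathcal I(s)$ except with probability $e^{-\Omega(W)}$.

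*Case 1: $|r-B\mathcal I(s)|>5W_B$.* Lemma 3, applied with $W_B$, shows that either $\mathbb E\theta_j^2$ or $\mathbb E(1-|\theta_j|)$ is $e^{-\Omega(W)}$. Except with probability $1/d$, we then have $\mathcal V(\theta)\le2$, and either $\mathcal K(\theta)\le1$ or $\mathcal K(\theta)\ge n\log2-1$. Since $r'\in[n/4,n/2]$, the event $\mathcal E$ holds.

*Case 2: $|r-B\mathcal I(s)|\le5W_B$.* This case has probability $O(\sqrt{W/B})$ over $r$. It forces $\mathcal I(s)\in[1/30,1/9]$, so $s$ lies in a fixed compact subset of $(0,\infty)$.

Except with probability $e^{-\Omega(B)}$, a constant fraction of the coordinates of $z_j$ have absolute value in $[1,2]$. Given $z_j$ and the other words, the log-odds of $\varpi_*$ equal $s\,z_j\cdot x$ plus a constant, where $x$ is the true word. Apply the Berry–Esseen theorem to those coordinates, conditioning on the rest. It shows that the log-odds lie in any given unit interval with probability $O(B^{-1/2})$.

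Split according to whether $\max_i\varpi_i\le1/2$, and sum over unit intervals. This gives
$$\mathbb E\,\theta_j^2\sqrt{1-\theta_j^2}\le\mathbb E\big[\varpi_*;\,\varpi_*\le\tfrac12\big]+4\,\mathbb E\big[\sqrt{1-\varpi_*};\,\varpi_*>\tfrac12\big]=O(B^{-1/2}).$$
Thus $\mathcal V(\theta)$ is a sum of independent $[0,1]$ variables with total mean $O(n/\sqrt B)=O(1)$. It exceeds $W$ with probability $O(e^{-W})$. Since $r'$ is independent of $\theta$, the event $|\mathcal K(\theta)-r'|<2W+1$ has probability $O(W/n)$.

Combining the two cases,
$$\Pr(\mathcal E^c)\le\frac1d+O\!\left(\frac{W^{3/2}}{n\sqrt B}\right),$$
which proves (9).

**The class.** With probability $20\varepsilon$, the context consists of a uniform group index $g\in\{1,\dots,k\}$ and a random design. Otherwise it is a dummy context, at which all policies output zero. The member of $\mathcal F$ indexed by $\omega\in\{\pm\}^k$ uses $\nu^{\omega_g}$ in group $g$.

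The teacher answers $m^0$ wherever $\max_\pm|m^\pm-m^0|\le\delta$. Elsewhere it answers exactly, and we call the query a *hit*. This teacher is uniformly $\delta$-accurate. By (9) and $\nu^\pm\le3\nu^0$, each unfiltered query is a hit with probability $O(\varepsilon d^{-2/3}\log^{3/2}d)$, given the earlier rounds.

Draw $\omega$ uniformly. If the budget is a small enough multiple of $kd^{2/3}/(\varepsilon\log^{3/2}d)$, the expected number of hits is at most $k/100$. With probability at least $0.98$, at least half of the groups then receive no hit.

Given the transcript, the signs of these groups remain independent and uniform. By (8), the output has average error at least $0.22$ in each such group for at least one of its two signs. With conditional probability at least $1/2$, that sign occurs in at least half of these groups. So, with probability at least $0.49$,
$$\operatorname{dist}(\hat\nu,\nu^\star)\ge20\varepsilon\cdot\tfrac14\cdot0.22>\varepsilon,$$
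and the learner does not succeed. ∎
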